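# Exact Metric Thresholds for Weighted Hybrid Barzilai–Borwein Steplengths in Convex Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Barzilai–Borwein (BB) steplengths whose inner products are weighted by a fixed diagonal metric that need not commute with the Hessian. The proximal dogleg method SHBB-PDOME uses such steplengths but caps them below the reciprocal Lipschitz constant. We ask how far the metric may be from Euclidean if the uncapped gradient iteration is to converge on every strictly convex quadratic. For the short step, the exact threshold on the condition number of the metric is $17+12\sqrt2\approx33.97$. Up to and including this value, convergence is R-linear in every dimension, even when the weighted curvature is indefinite. For every larger value and every dimension $n\ge3$, some metric causes geometric divergence on an open set of problems and initial data. If the long step receives any positive weight, the threshold drops to $1$, and blending with the preceding steplength does not restore convergence. We also give an explicit, much larger cap that is safe for every hybrid rule.

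**Keywords:** Barzilai–Borwein method; Diagonal metric; R-linear convergence; Attracting cycle; Kantorovich inequality.

## 1. Introduction

We study the gradient iteration

$$
x^{k+1}=x^k-\tau_kg_k,\qquad g_k=\nabla s(x^k),\qquad s(x)=\tfrac12(x-x^\star)^\top M(x-x^\star), \tag{1.1}
$$

where $M\in\mathbb R^{n\times n}$ is symmetric positive definite, with largest eigenvalue $L$ and condition number $\kappa$. The steplength is built from the long and short BB quotients

$$
\frac{\langle\Delta,\Delta\rangle_D}{\langle\Delta,y\rangle_D},\qquad \frac{\langle\Delta,y\rangle_D}{\langle y,y\rangle_D},\qquad \Delta=x^k-x^{k-1},\quad y=g_k-g_{k-1}. \tag{1.2}
$$

Here $\langle u,v\rangle_D=u^\top Dv$, and $D$ is a positive definite diagonal matrix with condition number $\chi$.

For $D=I$ these are the steplengths of Barzilai and Borwein [3]. Raydan [4] proved global convergence without line search, Dai and Liao [5] proved an R-linear rate, and Li and Sun [6] obtained the factor $1-1/\kappa$. Dai, Huang and Liu [7] treated convex combinations of the two steps. Yang and Yuan [8] recently determined the sharp worst-case asymptotic rate. Weighted quotients are analyzed in [9, 10], with weights that are functions of $M$ and hence commute with it.

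A noncommuting weight appears in SHBB-PDOME, the extension by Zhao, Wang, Yuan and Peng [1] of the proximal dogleg method of Zhou and Dai [2]. There, the metric of the Bregman kernel also weights the BB quotients. A convex combination of the quotients is blended with a stored steplength and scales the gradient endpoint $-\tau_kg_k$ of the dogleg path. The result is capped below $1/L$, and the analysis uses only the clipping bounds. Since every classical BB step is at least $1/L$, this cap removes the long steps on which BB methods rely. It is natural to ask whether the weighted rule needs it:

> *For which metrics does Raydan's theorem remain true for the weighted steplengths (1.2)?*

The quotients (1.2) are no longer averages of reciprocal eigenvalues. They can be negative, and the long one can have poles. After a change of variables, (1.1)–(1.2) is a BB iteration for a nonsymmetric linear system. The closest earlier analysis we know is that of Dai, Liao and Li [11], who proved superlinear convergence for such systems with two unknowns under mild conditions. Table 1 compares these results with ours.

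**Table 1.** Results for BB steplengths on linear and quadratic problems.

| Reference | Weight or matrix | Dimension | Cap | Conclusion |
|---|---|---|---|---|
| [4–8] | Euclidean | any | none | convergence, rates |
| [9, 10] | commutes with $M$ | any | none | R-linear convergence |
| [11] | nonsymmetric system | $2$ | none | conditional superlinear rate |
| [1] | any diagonal metric | any | below $1/L$ | safeguarded convergence |
| This paper | any diagonal metric | any | none | exact thresholds on $\chi$ |

Let $w\in[0,1]$ be the weight of the long step, and put $\chi_*=17+12\sqrt2=(1+\sqrt2)^4$. Our contributions are the following.

- For $w=0$ and $\chi\le\chi_*$, the uncapped method converges R-linearly for every $M$, with or without blending (Theorem 3.1). For every $\chi>\chi_*$ and $n\ge3$, there is a metric of condition number $\chi$ for which the unblended method diverges on an open set of data (Theorem 3.2).
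- For $w>0$ and $n\ge3$, every nonscalar metric admits divergence. The failure occurs on an open set whenever the metric has at least three distinct entries (Theorem 3.3). With blending, unbounded orbits exist already for $n=2$ (Theorem 3.4).
- For every $w$, any finite cap below $2(\chi+1)/\bigl((\sqrt\chi-1)^2L\bigr)$ guarantees R-linear convergence (Theorem 3.1).

The convergence proof adapts the induction over eigencomponents of [4, 6]. The counterexamples use widely separated components, as in Dai and Fletcher [12]. The idea of obtaining an open set from an attracting projective cycle is due to Li, Jiang and Hong [13], who used it to rule out superlinear convergence of the Euclidean method. All computations below can be checked by hand.

Section 2 collects the preliminaries. Section 3 states the algorithm and proves the results, Section 4 discusses their consequences, and Section 5 concludes.

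## 2. Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\|u\|_D^2=\langle u,u\rangle_D$. Orthogonality and symmetry are Euclidean unless $D$ is mentioned. The distinct eigenvalues of $M$ are $\lambda_1<\lambda_2<\cdots$, with spectral projections $P_j$. We write $P_{<j}=\sum_{i<j}P_i$, $V_j=\ker P_{<j}$ and $\kappa_j=L/\lambda_j$. Set

$$
K=\frac{\chi+1}{2\sqrt\chi},\qquad\text{so that}\qquad \chi\le\chi_*\iff K\le3\iff\frac{\chi-1}{\chi+1}\le\frac{2\sqrt2}3. \tag{2.1}
$$

**Lemma 2.1 (Kantorovich inequality [14]).** *For every $u\in\mathbb R^n$, we have $\|u\|\,\|Du\|\le K\|u\|_D^2$.*

### 2.1. Weighted Hybrid Steplengths

Define the weighted curvature $q(g)=\langle g,Mg\rangle_D$ and the steplengths

$$
T_1(g)=\frac{\|g\|_D^2}{q(g)},\qquad T_0(g)=\frac{q(g)}{\|Mg\|_D^2},\qquad T_w=wT_1+(1-w)T_0. \tag{2.2}
$$

The function $T_0$ is defined for all $g\ne0$. Each $T_w$ is invariant under scaling of $g$ and has the sign of $q$. If $q(g)>0$, then $T_0(g)\le T_1(g)$ by the Cauchy–Schwarz inequality. The curvature is positive at every eigenvector of $M$.

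Since $\Delta$ is a multiple of the preceding gradient and $y=M\Delta$, the plain weighted BB recursion is

$$
g_{k+1}=(I-\tau_kM)g_k,\qquad \tau_{k+1}=T_w(g_k). \tag{2.3}
$$

### 2.2. Cycles of the Projective Iteration

Recursion (2.3) induces a map $F$ on pairs $([g],\tau)$, where $[g]$ is the line spanned by $g$.

**Definition 2.1.** A *divergent cycle* is a solution of (2.3) with $0<\tau_k<\infty$ for all $k$, $\tau_6=\tau_0$, and $g_6=\Pi g_0\ne0$ for a scalar $\Pi$ with $|\Pi|>1$. It is *attracting* if the derivative of $F^6$ at $([g_0],\tau_0)$ has spectral radius less than one.

**Lemma 2.2 (Embedding and persistence).** *Suppose that $(M,D)$ has a divergent cycle.*

*(i) For every positive definite diagonal $D'$, the pair $(M\oplus\tau_0^{-1}I,\ D\oplus D')$ has a divergent cycle. It is attracting if the original cycle is.*

*(ii) If the cycle is attracting, there is a nonempty open set of triples $(M,g_0,\tau_0)$ on which $q(g_k)>0$ for all $k$, the steps stay in a fixed compact subset of $(0,\infty)$, and $\|g_k\|\to\infty$ geometrically.*

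*Proof.* (i) Pad the cycle with zeros. The first step multiplies the new coordinates by $1-\tau/\tau_0$, so it annihilates their perturbations to first order. The derivative of $F^6$ therefore gains only zero eigenvalues.

(ii) Choose a norm in which that derivative is a strict contraction. Then $F^6$ maps every sufficiently small closed ball about the fixed point into its interior. Take a ball on which the six curvatures and steps are positive and $\|g_6\|>\frac{1+|\Pi|}2\|g_0\|$. By compactness, these properties persist for nearby $M$. Iterating proves the claim. ∎

## 3. Main Results

### 3.1. Algorithm Description

Algorithm 1 applies the hybrid, fallback, blending and clipping rules of [1] to iteration (1.1). It uses the exact gradient difference and allows an arbitrary cap. Its relation to the full dogleg method is discussed in Subsection 4.1.

> **Algorithm 1. Weighted hybrid BB method.**
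>
> **Input:** $x^0$, $w\in[0,1]$, a floor $0<\tau_{\min}\le1/L$, a cap $\tau_{\max}\in[\tau_{\min},\infty]$, a finite $\tau_0\in[\tau_{\min},\tau_{\max}]$, and weights $\rho_k\in[0,\bar\rho]$ with $\bar\rho<1$.
>
> For $k=0,1,\dots$:
>
> 1. Set $x^{k+1}=x^k-\tau_kg_k$.
> 2. If the curvature test $q(g_k)>0$ passes, set $\hat\tau=T_w(g_k)$. Otherwise set $\hat\tau=\tau_k$.
> 3. Set $\tau_{k+1}=\max\{\tau_{\min},\min\{\tau_{\max},\ \rho_k\tau_k+(1-\rho_k)\hat\tau\}\}$.

The *plain method* is Algorithm 1 with $\rho_k=0$ and $\tau_{\max}=\infty$. For all sufficiently small floors, it coincides with (2.3) along a divergent cycle and along the orbits of Lemma 2.2(ii).

### 3.2. Convergence Analysis

**Lemma 3.1 (Steplength bounds on invariant subspaces).** *For $0\ne g\in V_j$,*

$$
\lambda_jT_0(g)\le1+\frac{K-1}2\Bigl(1-\frac1{\kappa_j}\Bigr),\qquad \frac{q(g)}{\lambda_j\|g\|_D^2}\ge1-\frac{K-1}2(\kappa_j-1).
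$$

*In particular, if $(K-1)\kappa_j<K$, then $q(g)>0$ and $\lambda_jT_w(g)<2$ for every $w$.*

*Proof.* Let $W$ be symmetric on $V_j$ with spectrum in $[a,b]$, and let $u\in V_j$. Lemma 2.1 gives

$$
\Bigl|\langle Wu,u\rangle_D-\frac{a+b}2\|u\|_D^2\Bigr|\le\frac{b-a}2\|u\|\,\|Du\|\le K\,\frac{b-a}2\|u\|_D^2.
$$

Take $(W,u)=(M^{-1},Mg)$ for the first bound and $(W,u)=(M,g)$ for the second. If $(K-1)\kappa_j<K$, the second bound exceeds $1/2$, so $\lambda_jT_w\le\lambda_jT_1<2$. ∎

The fallback can repeat a step that is too long. The next lemma limits the number of repetitions.

**Lemma 3.2 (Length of fallback runs).** *Let $\mathcal T\subset(1/\lambda_j,\infty)$ be compact. There are $l_0\in\mathbb N$ and $\delta>0$ with the following property. If $\tau\in\mathcal T$, $g\ne0$ and $\|P_{<j}g\|\le\delta\|g\|$, then $q((I-\tau M)^lg)>0$ for some $0\le l\le l_0$.*

*Proof.* For $\tau\in\mathcal T$, the numbers $|1-\tau\lambda_i|$ with $i\ge j$ are positive and distinct. Hence, for a unit vector $g\in V_j$, the line spanned by $(I-\tau M)^lg$ converges to an eigenline, on which $q>0$. The open sets $\{(g,\tau):q((I-\tau M)^lg)>0\}$ therefore cover the product of the unit sphere of $V_j$ with $\mathcal T$. Finitely many of them cover this compact set, and hence a neighborhood of it. ∎

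**Proposition 3.1 (Componentwise convergence criterion).** *Suppose that $\{\tau_k\}$ is bounded, and let $1-\tau_{\min}\lambda_1\le\theta<1$. Assume that for each $j$, either $\lambda_j\tau_{\max}\le1+\theta$, or $T_w$ is finite and satisfies $\lambda_jT_w\le1+\theta$ on $V_j\setminus\{0\}$. Then $\limsup_k\|g_k\|^{1/k}\le\theta$.*

*Proof.* Let $\tau_k\le\bar\tau$, and fix $\theta<\theta'<\vartheta<1$. We show by induction on $j$ that $z_k=\vartheta^{-k}\|P_jg_k\|$ is bounded. The induction hypothesis gives $\|P_{<j}g_k\|\le B\vartheta^k$, with $B=0$ when $j=1$.

Call $\tau_k$ *long* if $\lambda_j\tau_k>1+\vartheta$. If $\tau_k$ is not long, the floor gives $|1-\tau_k\lambda_j|\le\vartheta$, and so $z_{k+1}\le z_k$. This settles the case $\lambda_j\tau_{\max}\le1+\theta$.

In the other case, apply Lemma 3.2 to $\mathcal T=[(1+\vartheta)/\lambda_j,\bar\tau]$. By continuity and compactness, we may decrease $\delta$ so that $\lambda_jT_w(g)\le1+\theta'$ whenever $g\ne0$ and $\|P_{<j}g\|\le\delta\|g\|$. This applies to $g_k$ whenever $z_k>B/\delta$.

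Consider a run of consecutive indices with $z_k>B/\delta$. Since $\lambda_j\tau_{\min}\le1$, the following statements hold within the run.

- If $\tau_k$ is not long, neither is $\tau_{k+1}$.
- If $\tau_k$ is long and the test passes, then $\tau_{k+1}\le\tau_k-(1-\bar\rho)(\vartheta-\theta')/\lambda_j$.
- If the test fails, then $\tau_{k+1}=\tau_k$. By Lemma 3.2, a long step cannot be followed by $l_0+1$ successive failures.

Thus only the first $l_1$ steps of the run can be long, where $l_1$ does not depend on the run. At every index we have $z_{k+1}\le Gz_k$ with $G=(1+\bar\tau L)/\vartheta$. Hence $z_k\le G^{l_1+1}\max\{z_0,B/\delta\}$ for all $k$. This completes the induction, and letting $\vartheta\downarrow\theta$ proves the result. ∎

**Theorem 3.1 (Global R-linear convergence).** *Let $M\succ0$ and the initial data be arbitrary.*

*(i) If $w=0$ and $\chi\le17+12\sqrt2$, then for every cap, including $\tau_{\max}=\infty$,*

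$$
\limsup_{k\to\infty}\|x^k-x^\star\|^{1/k}\le1-\tau_{\min}\lambda_1.
$$

*For $\tau_{\min}=1/L$, this factor is $1-1/\kappa$.*

*(ii) For arbitrary $w$ and $\chi$, the iterates converge R-linearly to $x^\star$ if*

$$
(K-1)\min\{\kappa,\ L\tau_{\max}/2\}<K. \tag{3.1}
$$

*Proof.* (i) The function $T_0$ is bounded, so the steps are bounded. Since $K\le3$, Lemma 3.1 gives $\lambda_jT_0\le2-1/\kappa\le2-\tau_{\min}\lambda_1$ on $V_j\setminus\{0\}$. Apply Proposition 3.1 with $\theta=1-\tau_{\min}\lambda_1$.

(ii) If $\lambda_j\tau_{\max}\ge2$, then $\kappa_j\le\min\{\kappa,L\tau_{\max}/2\}$. By (3.1) and Lemma 3.1, the maximum of $\lambda_jT_w$ on the unit sphere of $V_j$ is less than $2$. When $\tau_{\max}=\infty$, this applies to $j=1$, so the steps are bounded in every case. Proposition 3.1 now applies for some $\theta<1$. ∎

### 3.3. A Six-Step Return Map

We construct divergent cycles in $\mathbb R^3$. Fix $v_1$ with $\|v_1\|_D=1$, let $H$ be its orthogonal complement, and let $S$ be a symmetric operator on $H$. For small $\epsilon>0$, consider two families of positive definite Hessians:

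$$
\begin{aligned}
&\text{Family I }(w=0):&&Mv_1=\epsilon v_1,&&M|_H=I+\epsilon S;\\
&\text{Family II }(w>0):&&Mv_1=v_1,&&M|_H=\lambda I+\epsilon(\lambda-1)S,\quad\lambda>1.
\end{aligned}
$$

We record a step by the coordinate $t=\tau$ in Family I and $t=1/\tau$ in Family II. The step maps $v_1+u$, with $u\in H$, to a multiple of $v_1+R_\epsilon(t)u$, where

$$
R_\epsilon(t)=\frac{I-tM|_H}{1-\epsilon t}\quad\text{(I)},\qquad R_\epsilon(t)=\frac{M|_H-tI}{1-t}\quad\text{(II)}.
$$

Let $t_\epsilon(u)$ be the coordinate of $T_w(v_1+u)$. In Family II it is analytic even where the curvature vanishes, because

$$
\frac1{T_w(g)}=\frac{q(g)\,\|Mg\|_D^2}{w\|g\|_D^2\|Mg\|_D^2+(1-w)q(g)^2}.
$$

For $0\ne p\in H$, put

$$
C(p)=\langle v_1,p\rangle_D,\qquad N(p)=\|p\|_D^2,\qquad \psi=\frac CN,\qquad \bar S(p)=\frac{\langle Sp,p\rangle_D}{N(p)},
$$

$$
A_0=1+2C+N,\qquad A_1=1+(1+\lambda)C+\lambda N,\qquad A_2=1+2\lambda C+\lambda^2N.
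$$

Define scalar functions $\nu$, $h$ and $\phi$ by

$$
\begin{aligned}
&\text{(I)}&&\nu(t)=1-t,&&h=-\frac{1+C}{C+N},&&\phi=1+\psi,\\
&\text{(II)}&&\nu(t)=\frac{\lambda-t}{1-t},&&h=-\frac1C,&&\phi=\frac{A_1A_2}{wA_0A_2+(1-w)A_1^2}.
\end{aligned}
$$

Scalars are identified with multiples of the identity on $H$.

**Lemma 3.3 (Three scales).** *At $\epsilon=0$, we have $R_0(t)=\nu(t)$ and $t_0(p)=\phi(p)$. Moreover,*

$$
\epsilon R_\epsilon(t_\epsilon(\epsilon p))=h(p)+O(\epsilon),\qquad \epsilon^{-1}R_\epsilon(t_\epsilon(p/\epsilon))=-\bigl(S-\bar S(p)+\psi(p)\bigr)+O(\epsilon).
$$

*Both left-hand sides extend analytically to $\epsilon=0$, jointly in $p$ and the parameters, wherever the denominators of the limits are nonzero.*

*Proof.* The first assertion follows by substitution. If $Mg=\mu g+\epsilon e$ with $\mu>0$, the two BB quotients agree to first order, and

$$
1/T_w(g)=\mu+\epsilon\,\langle g,e\rangle_D/\|g\|_D^2+O(\epsilon^2). \tag{3.2}
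$$

For $u=p/\epsilon$, take $g=p+\epsilon v_1$. In Family I, $Mg=g+\epsilon(Sp-v_1)+O(\epsilon^2)$. In Family II, $Mg=\lambda g+\epsilon(\lambda-1)(Sp-v_1)$. Up to $O(\epsilon^2)$, the reciprocal steps are therefore $1+\epsilon(\bar S-\psi)$ and $\lambda+\epsilon(\lambda-1)(\bar S-\psi)$, respectively. This gives the second expansion.

For $u=\epsilon p$, take $g=v_1+\epsilon p$. In Family II, (3.2) gives

$$
t_\epsilon(\epsilon p)=1+\epsilon(\lambda-1)C(p)+O(\epsilon^2). \tag{3.3}
$$

In Family I, $Mg=\epsilon(v_1+p)+O(\epsilon^2)$, so

$$
\epsilon\,t_\epsilon(\epsilon p)=\omega(p)+O(\epsilon),\qquad \omega=\frac{1+C}{1+2C+N},\qquad \frac{\omega}{\omega-1}=h. \tag{3.4}
$$

These give the first expansion. All the expressions are rational, and their denominators are nonzero at $\epsilon=0$ once the displayed powers of $\epsilon$ are cancelled. ∎

Start (2.3) from $v_1+\epsilon p$ with step coordinate $t$. Write the $H$-components of the next six normalized gradients as

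$$
\epsilon p_1,\quad p_2,\quad p_3/\epsilon,\quad p_4/\epsilon,\quad p_5,\quad \epsilon p_6,
$$

and let $t'$ be the coordinate of $\tau_6$. For $\epsilon>0$, the map $\Phi_\epsilon(p,t)=(p_6,t')$ represents $F^6$. By Lemma 3.3, it extends analytically to the map $\Phi_0$ given by

$$
\begin{gathered}
p_1=\nu(t)p,\qquad p_2=h(p)p_1,\qquad p_3=h(p_1)p_2,\qquad p_4=\nu(\phi(p_2))\,p_3,\\
p_5=-\bigl(S-\bar S(p)+\psi(p_3)\bigr)p_4,\qquad p_6=-\bigl(S-\bar S(p)+\psi(p_4)\bigr)p_5,\qquad t'=\phi(p_5),
\end{gathered} \tag{3.5}
$$

wherever $p_1,\dots,p_5$ are finite and nonzero. Here we used that $p_3$ and $p_4$ are multiples of $p$.

### 3.4. Sharpness of the Thresholds

**Theorem 3.2 (Divergence of the short step).** *Let $w=0$, $n\ge3$ and $\chi>17+12\sqrt2$. There is a diagonal metric of condition number $\chi$ for which the plain method, with any sufficiently small floor, diverges geometrically on a nonempty open set of triples $(M,x^0-x^\star,\tau_0)$. The curvature test passes at every iteration.*

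*Proof.* By Lemma 2.2, with the additional entries of $D$ chosen in $[1,\chi]$, it suffices to find an attracting divergent cycle for $n=3$.

We use Family I with a basis $v,z$ of $H$ that is both orthogonal and $D$-orthogonal and satisfies

$$
C(v)=-c,\quad N(v)=\tfrac12,\quad C(z)=0,\qquad Sv=z,\quad Sz=\beta v+\alpha z.
$$

The operator $S$ is symmetric when $\|z\|^2=\beta\|v\|^2$. In this basis, $\Phi_\epsilon$ depends only on $c,\alpha,\beta,N(z)$ and $\epsilon$. We first choose these numbers and then realize them by a diagonal metric.

*Step 1: fixed points of $\Phi_0$.* For $p=v$, we have $p_j=a_jv$ for $j\le4$, where the $a_j$ depend only on $(c,t)$. Put $\psi_j=\psi(p_j)=-2c/a_j$. Since $\bar S(v)=0$,

$$
p_5=-a_4(\psi_3v+z),\qquad p_6=a_4\bigl[(\beta+\psi_3\psi_4)v+(\alpha+\psi_3+\psi_4)z\bigr].
$$

Thus $(v,t)$ is a fixed point if

$$
\alpha=-\psi_3-\psi_4,\qquad \beta=\frac1{a_4}-\psi_3\psi_4,\qquad N(z)=-\frac{c\,\psi_3}{a_4(1-t)}-\frac{\psi_3^2}2. \tag{3.6}
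$$

At $(c,t)=(2/3,0)$, we have $h(v)=2$ and

$$
(a_1,a_2,a_3,a_4)=(1,2,4,\tfrac83),\quad (\psi_3,\psi_4)=(-\tfrac13,-\tfrac12),\quad (\alpha,\beta,N(z))=(\tfrac56,\tfrac5{24},\tfrac1{36}).
$$

*Step 2: stability.* Keep these parameters fixed. Let $p=(1+\ell)v+\xi z$ and $m=\ell-t$. All identities in this step hold to first order in $(\ell,\xi,t)$.

Both $1+C$ and $C+N$ change by the factor $1-2\ell$, so $h$ has zero derivative at $v$. Consequently

$$
\psi(p_3)=-\tfrac13(1-m),\qquad p_4=\tfrac83(v+\xi z),\qquad \psi(p_4)=-\tfrac12,\qquad \bar S(p)=\tfrac{19}{72}\xi.
$$

Substitution in (3.5) gives

$$
\begin{aligned}
p_5&=\tfrac89\bigl(1-m+\tfrac16\xi\bigr)v-\tfrac83\bigl(1+\tfrac12\xi\bigr)z,\\
p_6&=\bigl(1-\tfrac49m+\tfrac{95}{162}\xi\bigr)v+\bigl(\tfrac89m-\tfrac{11}{27}\xi\bigr)z,\\
t'&=-\tfrac13m+\tfrac7{18}\xi.
\end{aligned}
$$

The derivative of $\Phi_0$ factors through $(m,\xi)$, on which it acts by

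$$
\begin{pmatrix}-1/9&16/81\\ 8/9&-11/27\end{pmatrix}.
$$

This matrix has trace $-14/27$ and determinant $-95/729$. The three eigenvalues of the derivative are therefore $0$, $5/27$ and $-19/27$. Hence (3.6) gives an attracting fixed point for all $(c,t)$ near $(2/3,0)$.

*Step 3: growth.* By (2.1), we can choose $c$ slightly above $2/3$ with $\sqrt2\,c<(\chi-1)/(\chi+1)$. Then

$$
\omega(v)=\frac{1-c}{3/2-2c}>2.
$$

Choose $t>0$ so small that also $\omega((1-t)v)>2$, and define the remaining parameters by (3.6). By the implicit function theorem, the attracting fixed point persists for small $\epsilon>0$. As $\epsilon\to0$, its steps satisfy

$$
\tau_0\to t,\quad \epsilon\tau_1\to\omega(v),\quad \epsilon\tau_2\to\omega((1-t)v),\quad \tau_3\to\phi(p_2),\quad \tau_4,\tau_5\to1,
$$

where $\phi(p_2)$ is close to $1/3$. All six steps are thus positive. The coefficient of $v_1$ gives

$$
\Pi=\prod_{k=0}^5(1-\epsilon\tau_k)\longrightarrow\bigl(\omega(v)-1\bigr)\bigl(\omega((1-t)v)-1\bigr)>1.
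$$

*Step 4: the metric.* Take $D=\operatorname{Diag}(1,\chi,d)$. Let $v_1$ and $v$ be positive multiples of $(\cos\varphi,\sin\varphi,0)$ and $(\sin\varphi,-\cos\varphi,0)$ with the prescribed $D$-norms. As $\varphi$ runs from $0$ to $\pi/4$, the cosine of their $D$-angle runs from $0$ to $-(\chi-1)/(\chi+1)$. We can therefore arrange $C(v)=-c$.

Take $z$ along the third axis with $\|z\|^2=\beta\|v\|^2$. The prescribed value of $N(z)$ is obtained for

$$
d=\frac{2N(z)}\beta\,(\sin^2\varphi+\chi\cos^2\varphi).
$$

The first factor is close to $4/15$, and the second lies in $[(1+\chi)/2,\chi]$. Hence $1<d<\chi$, and $D$ has condition number $\chi$. ∎

For scalar $D$, condition (3.1) always holds. The next result shows that, once $w>0$, no other metric is safe for all Hessians.

**Theorem 3.3 (Divergence of every hybrid step).** *Let $0<w\le1$ and $n\ge3$, and let $D$ be any nonscalar diagonal metric. There is a triple $(M,x^0-x^\star,\tau_0)$ for which the plain method, with any sufficiently small floor, diverges geometrically while always passing the curvature test. If $D$ has at least three distinct diagonal entries, this holds on a nonempty open set of triples.*

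*Proof.* By Lemma 2.2, we may restrict $D$ to three coordinates. We use Family II with a $D$-orthonormal basis $v,z$ of $H$ such that $C(v)=0$ and $C(z)=c>0$. Put $\sigma=\|v\|^2/\|z\|^2$.

*Step 1: choice of the basis.* We show that we can let $c\to0$ while $\sigma\to\sigma_0>0$.

If $D$ has only two distinct entries, select coordinates with $d_1\ne d_2=d_3$. Take $v$ along the third axis and $v_1$ along $(\cos\varphi,\sin\varphi,0)$, and let $\varphi\downarrow0$. Then $\sigma_0=1$.

Otherwise select distinct $d_1,d_2,d_3$, and put

$$
v^0=\Bigl(0,\frac{\cos\vartheta}{\sqrt{d_2}},\frac{\sin\vartheta}{\sqrt{d_3}}\Bigr),\qquad z^0=\Bigl(0,-\frac{\sin\vartheta}{\sqrt{d_2}},\frac{\cos\vartheta}{\sqrt{d_3}}\Bigr).
$$

The ratio $\sigma_0=\|v^0\|^2/\|z^0\|^2$ runs from $d_3/d_2$ to $d_2/d_3$. Choose $\vartheta\in(0,\pi/2)$ with $1-w<\sigma_0<1$. Take $v$ along $v^0+(\varphi,0,0)$ and $v_1$ along $v\times Dv$. Then $v\in H$ and $C(v)=0$.

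For $\varphi\ne0$, all coordinates of $v_1$ are nonzero. Thus $v_1$ is not an eigenvector of $D$, so $C(z)\ne0$, and we choose the sign of $z$ to make it positive. As $\varphi\to0$, the line of $v_1$ tends to the first axis. Hence $c\to0$ and $\sigma\to\sigma_0$.

*Step 2: extension of $\Phi_0$ to $C(p)=0$.* Direct substitution gives

$$
\nu\circ\phi=-\frac{w(1+C)A_2+(1-w)(1+\lambda C)A_1}{w(C+N)A_2+(1-w)(C+\lambda N)A_1}.
$$

Hence $N\cdot(\nu\circ\phi)$ is analytic in $(C,1/N)$ near $1/N=0$. Its value at $1/N=0$ is $-(\bar w+C)$, where $\bar w=w+(1-w)/\lambda$.

Now evaluate $C$ and $N$ at $p$, and write $\nu=\nu(t)$. We have $p_2=-\nu p/C$ and $p_3=p/C^2$, so $C(p_2)=-\nu$ and $N(p_2)=\nu^2N/C^2$. With $\Lambda=\nu^2/(\nu-\bar w)$, it follows that

$$
p_4=\frac{1+O(C^2)}{\Lambda N}\,p,\qquad \psi(p_3)=\frac{C^3}N,\qquad \psi(p_4)=\Lambda C+O(C^3), \tag{3.7}
$$

with analytic remainders. Thus $\Phi_0$ extends analytically to a neighborhood of $(v,0)$.

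*Step 3: a fixed point.* Let $z^\circ$ be the component of $z$ orthogonal to $v$. For $\beta>0$, define a symmetric operator by

$$
Sv=\beta z,\qquad Sz=(\beta/\sigma)v+\alpha z^\circ.
$$

Put $\Lambda_0=\lambda^2/(\lambda-\bar w)$ and $b=\beta/\Lambda_0$. At $(v,0)$, we have $p_5=-bz$ and $p_6=bSz$. The equation $p_6=v$ means that $\alpha=0$ and $\beta^2=\sigma\Lambda_0$. Under these conditions $b^2=\sigma/\Lambda_0$, and

$$
A_1(p_5)=(1+\lambda)\,b\,\bigl(\Gamma(\lambda)-c\bigr),\qquad \Gamma(\lambda)=\frac{1+\lambda b^2}{(1+\lambda)b}.
$$

The remaining equation $t'=0$ is therefore $\Gamma(\lambda)=c$.

The function $\sqrt\lambda\,\Gamma$ is analytic in $(1/\lambda,\sigma)$ near $1/\lambda=0$, where it equals $(1+\sigma)/\sqrt\sigma$. So for small $c$ there is a solution with

$$
\lambda\sim\frac{(1+\sigma)^2}{\sigma c^2},\qquad \Gamma'(\lambda)<0. \tag{3.8}
$$

At this solution, the derivative of $\Phi_0(v,0)$ with respect to $(\alpha,\beta,\lambda)$ is invertible. Indeed, the $z$-coordinate of $p_6$ forces a kernel vector to have zero $\alpha$-component. The $v$-coordinate then makes it tangent to the curve $\beta^2=\sigma\Lambda_0$. Along this curve, the derivative of $t'$ is a nonzero multiple of $\Gamma'(\lambda)$.

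*Step 4: stability.* Let $p=(1+\ell)v+\xi z$, and work to first order in $(\ell,\xi,t)$. Then $\Lambda=\Lambda_0(1+\mu t)$, where

$$
\mu=\Bigl(1-\frac1\lambda\Bigr)\Bigl(2-\frac\lambda{\lambda-\bar w}\Bigr).
$$

Put $\ell'=-\ell-\mu t$. Since $\bar S(p)=(\beta+\beta/\sigma)\xi$, equations (3.5) and (3.7) give

$$
p_5=-b(1+\ell')(z-\xi v),\qquad p_6=(1+\ell')v+(\beta c-2\sigma-1)\xi z,\qquad t'=\frac{\lambda b^2-1}{wA_0(-bz)}\,\ell'.
$$

As $c\to0$, we have $\mu\to1$, $A_0(-bz)\to1$, $\lambda b^2\to\sigma_0$ and $\beta c\to1+\sigma_0$. The eigenvalues of the derivative of $\Phi_0$ therefore tend to

$$
0,\qquad -\sigma_0,\qquad -1+\frac{1-\sigma_0}w.
$$

If $1-w<\sigma_0<1$, all three lie in $(-1,1)$. We now fix a sufficiently small $c$.

*Step 5: passage to a divergent cycle.* By Step 3 and the implicit function theorem, we can adjust $(\alpha,\beta,\lambda)$ so that $\Phi_0$ fixes $(p,0)$, where $p=v+\xi z$ and $\xi\ne0$ is small. Now $C(p)\ne0$ and $\phi(p_2)$ is close to $\lambda$, so $\Phi_\epsilon$ is analytic at $\epsilon=0$ near this point. A second application of the implicit function theorem gives parameters, depending continuously on $(t,\epsilon)$ near $(0,0)$, for which $\Phi_\epsilon$ fixes $(p,t)$. If the fixed point of Step 4 is attracting, so are these.

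Fix a small $\epsilon>0$ and let $t\downarrow0$. By (3.3), the steps $\tau_1$ and $\tau_2$ tend to positive limits different from $1$. The steps $\tau_3,\tau_4,\tau_5$ tend to limits close to $1/\lambda$. Since $\tau_0=1/t$,

$$
|\Pi|=\Bigl|1-\frac1t\Bigr|\prod_{k=1}^5|1-\tau_k|\longrightarrow\infty.
$$

Every sufficiently small $t>0$ thus gives a divergent cycle, and Lemma 2.2 completes the proof. ∎

**Remark 3.1 (Conditioning needed for failure).** Let $\chi\downarrow1$. By (3.1), the uncapped hybrid method converges whenever $\kappa<K/(K-1)\sim8/(\chi-1)^2$. In the preceding proof, take $D=\operatorname{Diag}(1,\chi,1)$, with $v$ along the third axis and $v_1$ along $(1,1,0)$. Then $c=(\chi-1)/(\chi+1)$ and $\sigma\to1$, so (3.8) gives divergence with $\kappa\sim16/(\chi-1)^2$. The bound on $\kappa$ is thus asymptotically sharp up to a factor of two.

### 3.5. Divergence under Blending

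Blending damps a single large quotient, but it does not remove the pole of $T_1$.

**Theorem 3.4 (Unbounded blended orbits).** *Let $w>0$, $\tau_{\max}=\infty$ and $\tau_{\min}\le w/(\sqrt\chi\,L)$. Let $\{\rho_k\}\subset[\underline\rho,\bar\rho]\subset(0,1)$ be any prescribed sequence. Suppose that two eigenvectors of $M$ span a plane containing a vector $g\ne0$ with $q(g)\le0$. Then, for some initial data, Algorithm 1 always passes the curvature test and has unbounded iterates. Such an $M$ exists for every nonscalar $D$ and every $n\ge2$.*

*Proof.* Rescale $M$ so that the two eigenvalues are $1$ and $\lambda>1$. Choose the eigenvectors $v_1,v_2$ with unit $D$-norm and $c=\langle v_1,v_2\rangle_D\ge0$. Then

$$
q(\zeta v_1+v_2)=\zeta^2+(1+\lambda)c\,\zeta+\lambda.
$$

The hypothesis says that this polynomial has a real root. For nonscalar $D$ there are orthogonal vectors with $c>0$, and taking $\lambda$ large proves the last assertion.

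Let $-\zeta_*<0$ be the largest root, and put $E(\zeta)=\lambda T_w(\zeta v_1+v_2)-1$. This function is smooth on $(-\zeta_*,\infty)$, vanishes at $0$, and tends to $+\infty$ as $\zeta\downarrow-\zeta_*$. For $\zeta>0$, both $1/T_1$ and $1/T_0$ are averages of $1$ and $\lambda$ with positive weights. Hence

$$
0<E(\zeta)<\lambda-1\qquad(\zeta>0). \tag{3.9}
$$

When the test passes, $T_w(g)\ge w\|g\|_D/\|Mg\|_D\ge\tau_{\min}$, so the floor is inactive. Writing $g_k=b_k(\zeta_kv_1+v_2)$ and $f_k=\lambda\tau_k-1$, we obtain

$$
b_{k+1}=-f_kb_k,\qquad \zeta_{k+1}=-\frac{\lambda-1-f_k}{\lambda f_k}\,\zeta_k,\qquad f_{k+1}=\rho_kf_k+(1-\rho_k)E(\zeta_k). \tag{3.10}
$$

Fix $b_0=1$ and $f_0=(\lambda-1)/2$, and regard $\xi=\zeta_0$ as a parameter. Call $[\xi_0,\xi_0']$, with $\xi_0<\xi_0'$, an *arc at time $k$* if the following conditions hold.

- On the interval, $\zeta_j>-\zeta_*$ and $f_j>0$ for all $j<k$. In particular, the state at time $k$ is continuous there.
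- At the left endpoint, $\zeta_k=0$ and $0<f_k<\lambda-1$.
- Elsewhere on the interval, $\zeta_k\ne0$.

The interval $[0,1]$ is an arc at time $0$. We claim that, given $B>0$, every arc contains an arc at a later time on which some $|b_j|$ exceeds $B$. A point common to the resulting nested arcs, for $B=1,2,\dots$, then proves the theorem.

*Step 1: reaching the pole.* Choose $G$ with $|E(\zeta)|\le G|\zeta|$ for $|\zeta|\le\zeta_*/2$, and set $\delta=\underline\rho/(2G)$. Choose $\eta>0$ so small that, with $a=(\lambda-1-\eta)/\lambda$,

$$
\delta\eta\le\zeta_*/2,\qquad a\ge2\eta,\qquad \delta a^2/\eta>\zeta_*.
$$

Let $U=\{(\zeta,f):0<f\le\eta,\ |\zeta|\le\delta f\}$. For a state in $U$, (3.10) gives $0<f_{k+1}\le f_k$. Moreover, $\zeta$ changes sign and its modulus at least doubles.

At $\xi_0$, the ratio $\zeta$ remains zero and $f$ decreases to zero through positive values. After advancing time and shortening the arc, we may assume that all its states at time $k$ lie in $U$. The orbit of the right endpoint eventually leaves $U$. Choose $l$ beyond its exit time, with $(-1)^{l-k}\zeta_k<0$ away from $\xi_0$.

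Let $[\xi_0,\xi_1]$ be the maximal subinterval on which the states at times $k,\dots,l$ lie in $U$. Since $|\zeta|/f$ strictly increases in $U$, we have $|\zeta_l|=\delta f_l$ at $\xi_1$. On $(\xi_0,\xi_1]$, equations (3.9) and (3.10) give

$$
\zeta_l<0<\zeta_{l+1},\qquad \zeta_{l+2}<0,\qquad 0<f_{l+1}\le\eta,\qquad 0<f_{l+2}<\lambda-1.
$$

At $\xi_1$, we have $|\zeta_{l+2}|\ge a^2|\zeta_l|/(f_lf_{l+1})\ge\delta a^2/\eta>\zeta_*$. Let $\xi^\dagger$ be the first point at which $\zeta_{l+2}=-\zeta_*$, and put $m=l+3$. Then $\zeta_m>0$ on $(\xi_0,\xi^\dagger)$. As $\xi\uparrow\xi^\dagger$, we have $f_m\to\infty$, while $b_m$ has a nonzero limit. Hence $|b_{m+1}|\to\infty$.

*Step 2: returning to an arc.* Choose $\xi_2\in(\xi_0,\xi^\dagger)$ such that $f_m>\lambda-1$ and $|b_{m+1}|>B$ on $[\xi_2,\xi^\dagger)$. As long as $f_i>\lambda-1$ and $\zeta_i>0$,

$$
0<\zeta_{i+1}<\zeta_i/\lambda,\qquad f_{i+1}\ge\underline\rho f_i.
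$$

At $\xi_2$ there is a first $j>m$ with $f_j\le\lambda-1$. Otherwise $\zeta_i\to0$, which would force $f_i\to0$.

Let $(\xi_3,\xi^\dagger)$ be the maximal interval on which $f_m,\dots,f_j$ all exceed $\lambda-1$. It is nonempty because $f_m\to\infty$, and $\xi_3\ge\xi_2$. By continuity, there is a first $i\in(m,j]$ with $f_i(\xi_3)=\lambda-1$. Then $\zeta_{i+1}(\xi_3)=0$, and (3.9) gives $0<f_{i+1}(\xi_3)<\lambda-1$. Also $\zeta_{i+1}>0$ on $(\xi_3,\xi^\dagger)$. Thus $[\xi_3,\xi_4]$ is the required arc at time $i+1$, for any $\xi_4\in(\xi_3,\xi^\dagger)$. ∎

## 4. Applications

### 4.1. The Steplength Rule of SHBB-PDOME

The experiments in [1] use $w=0.2$ and $w=0.7$ with data-dependent diagonal metrics. By Theorems 3.3 and 3.4, such a hybrid rule needs a cap or another safeguard, however close a nonscalar metric is to the identity. The cap can nevertheless be large. For iteration (1.1), condition (3.1) allows any finite

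$$
\tau_{\max}<\frac{2(\chi+1)}{(\sqrt\chi-1)^2}\cdot\frac1L .
$$

For example, $34/L$ is safe when $\chi\le2$, and $1700/L$ is safe when $\chi\le1.1$. For $w=0$, no cap is needed up to $\chi_*$.

These results concern the steplength rule and the gradient endpoint that it scales. They do not conflict with the guarantees of [1], whose method is capped and safeguarded. Two further differences should be noted.

**Remark 4.1 (The structured secant).** The vector $y$ is replaced in [1] by a structured secant. For an affine residual, this secant equals $M\Delta-6\|\Delta\|^{-2}(\nabla s(x^k)^\top\Delta)\Delta$. In one dimension, it turns the plain recursion into $\tau_k^{-1}-L=6(\tau_{k-1}^{-1}-L)$. This instability is unrelated to the metric, which is why we use $y=M\Delta$.

**Remark 4.2 (Bregman scaling).** Without a regularizer or extrapolation, the proximal subproblem of [1] converts the gradient endpoint into the step $-\gamma\tau_kD^{-1}g_k$, with $\gamma>0$. For $w=0$, this different iteration has a simpler criterion.

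Put $A=\gamma D^{-1}M$, let $d_{\min}$ be the smallest diagonal entry of $D$, and take $\tau_{\min}\le1/\lambda_{\max}(A)$. The matrix $A$ is $D$-self-adjoint with positive spectrum, and $q>0$ at its eigenvectors. Hence the proofs of Lemma 3.2 and Proposition 3.1 apply to $D^{-1}g_k$, with $A$ as the iteration matrix. On the spectral subspace of $A$ for eigenvalues at least $\mu$,

$$
T_0(u)\le\frac{\|u\|_D}{\|Mu\|_D}\le\frac{\|Au\|_D}{\mu\|Mu\|_D}\le\frac{\gamma}{\mu\,d_{\min}}.
$$

The uncapped iteration therefore converges for every $M$ if $\gamma<2d_{\min}$. This condition is also necessary: for $M=I$ and $\tau_0=1$, a gradient along the axis of $d_{\min}$ is multiplied by $1-\gamma/d_{\min}$ at every step.

### 4.2. Aitken Relaxation

Applied to the residuals of a linear system $Ax=b$, the Euclidean short step is the Aitken relaxation rule of Irons and Tuck [15]. Suppose that $A=V\Lambda V^{-1}$ with $\Lambda$ positive diagonal, and take a singular value decomposition $V=U\Sigma W^\top$. The substitution $g=\Sigma^{-1}U^\top(Ax-b)$ gives (2.3) with $M=W^\top\Lambda W$ and $D=\Sigma^2$.

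With the floor and fallback of Algorithm 1, the relaxation therefore converges for every positive spectrum if

$$
\|V\|\,\|V^{-1}\|\le3+2\sqrt2 .
$$

The symmetric part of $A$ need not be positive definite. Theorem 3.2 shows that this constant cannot be increased.

## 5. Conclusion

We have determined how much noncommuting weight the BB method tolerates on strictly convex quadratics. For $n\ge3$, the largest bound on the condition number of the metric that guarantees convergence of the uncapped method is $17+12\sqrt2$ for the short step. It is $1$ for every hybrid that includes the long step. Beyond either threshold, attracting six-step cycles produce divergence on open sets of data.

The counterexample for the short step uses a suitably chosen metric, a small floor and no blending. We do not know whether every individual metric above $\chi_*$ admits divergence, or how the threshold for the short step depends on a fixed positive blending weight. The Bregman-scaled iteration with $w>0$ is also left for future work.
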